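# A Short Proof of Benign Overfitting in Adversarial Training of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm overfits benignly when it fits noisy training labels exactly and still predicts almost as well as the noise allows. Wang, Zhang and Arora (2024) proved that adversarial training of two-layer networks does so on high-dimensional mixture data. We give a short, self-contained proof of their theorem at full strength. One argument covers smooth and non-smooth activations, and perturbation budgets as large as the signal. It tracks only the smallest robust training margin, and needs no loss ratio bound, Taylor expansion or anti-concentration inequality. It also shows that the robust training loss decays at rate $1/T$.

## 1. Introduction

Over-parameterized models can interpolate corrupted labels and yet generalize, a behavior called *benign overfitting* (Bartlett et al., 2020). Adversarial training (Madry et al., 2018) asks the model to fit a whole ball around each example, and in practice overfitting is then often harmful (Rice et al., 2020).

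Wang et al. (2024) showed that it can nevertheless be benign for two-layer networks. On a noisy mixture of two clusters, the robust training loss tends to zero, while the clean and robust test errors stay close to the noise rate. Their proof treats smooth and non-smooth activations separately and runs through 33 numbered statements. We know of no other proof of this theorem.

We prove it with four short lemmas and textbook concentration inequalities. Our contributions are the following.

1. We control the whole trajectory through one scalar recursion for the smallest robust margin. The recursion gives convergence, and it forces all examples to receive comparable total weight.
2. We show that an optimal attack cannot cancel the signal, by comparing it with one explicit competing attack.
3. We bound the test error by evaluating the final network at the two cluster means.

The two classes of activations are distinguished only when counting neurons at initialization and when checking the parameter choices in the statement.

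### 1.1. Related Work

**Benign Overfitting.** The standard tool for this data model is a bound, at every iteration, on the ratio between the losses of any two examples. Chatterji & Long (2021) proved it for linear classifiers, Frei et al. (2022) for smooth networks, and Xu & Gu (2023) for non-smooth networks. We avoid this bound but keep several other ideas from these papers:

- the near-orthogonality event, from Chatterji & Long;
- the domination of the initialization by the first step, the $\sqrt{nd}$ bound on the weights, and the use of Lipschitz concentration, from Frei et al.;
- the persistence of initially active neurons, from Xu & Gu (see also Kou et al., 2023a).

Our cumulative coefficients are in the spirit of the signal-noise decomposition of Cao et al. (2022).

**Margin-Based Analyses.** Frei et al. (2023) derive benign overfitting from the comparability of KKT multipliers on nearly orthogonal data. Lemma 4.2(a) below is a finite-time analogue of that property. Karhadkar et al. (2024) use approximate margin maximization for leaky ReLU networks with the hinge loss. Kou et al. (2023b) obtain a $1/T$ rate on nearly orthogonal data. All three papers concern standard training.

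**Adversarial Training.** Chen et al. (2023) study benign overfitting for adversarially trained linear classifiers, and Zhang et al. (2026) for a simplified vision transformer on patch data. The closest work is Wang et al. (2024). The setting and Theorem 3.1 are theirs. So is the insight that the attacks must be shown to have a small component along the signal, which we prove differently.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B_2(x,\alpha)$ for the closed ball of radius $\alpha$ around $x$.

### 2.1. Problem Setup

**Definition 2.1 (Data Distribution).** Let $\xi\in\mathbb R^d$ have independent mean-zero coordinates of sub-Gaussian norm at most one, so that each coordinate $Z$ satisfies $\mathbb E\exp(Z^2)\le2$. Assume that the law of $\xi$ is $\lambda$-strongly log-concave and that $\mathbb E\|\xi\|^2\ge\kappa d$, where $\lambda>0$ and $\kappa\in(0,1)$. Let $y^c$ be an independent uniform sign, and let $\mathcal D_c$ be the law of $(y^c\mu+\xi,\,y^c)$. The data distribution $\mathcal D$ is any law on $\mathbb R^d\times\{\pm1\}$ with the same input marginal as $\mathcal D_c$ and with $d_{\rm TV}(\mathcal D,\mathcal D_c)\le\beta$.

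Each coordinate of $\xi$ has variance at most one, since $1+Z^2\le\exp(Z^2)$. By coupling the two labels optimally given the input, we may write a sample $(x,y)\sim\mathcal D$ as $x=y^c\mu+\xi$ with $\mathbb P(y\ne y^c)\le\beta$.

**Hypothesis Class.** For an even width $m$, the network is
$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\phi(\langle w_s,x\rangle),$$
with fixed signs $a_s=1$ for $s\le m/2$ and $a_s=-1$ otherwise. For $s\le m/2$ we draw $w_s^0\sim\mathsf N(0,\omega_{\rm init}^2I)$ independently, with $\omega_{\rm init}>0$, and set $w^0_{s+m/2}=w_s^0$. Thus $f(\cdot;W^0)=0$.

**Training Data.** The examples $(x_i,y_i)$, $i\in[n]$, are i.i.d. from $\mathcal D$, with $x_i=y_i^c\mu+\xi_i$. Example $i$ is *clean* if $y_i=y_i^c$ and *noisy* otherwise. We put $B_i=\mathcal B_2(x_i,\alpha)$.

**Robust Loss.** Let $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. The robust training loss and the robust test error are
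$$\widehat L_{\rm rob}(W)=\frac1n\sum_{i=1}^n\max_{x\in B_i}\ell(y_if(x;W)),\qquad L^{0/1}_{\rm rob}(W)=\mathbb P_{\mathcal D}\Big(\min_{\tilde x\in\mathcal B_2(x,\alpha)}yf(\tilde x;W)\le0\Big).$$
The robust training error $\widehat L^{0/1}_{\rm rob}$ is the empirical version of the latter. The clean test error is $L^{0/1}(W)=\mathbb P_{\mathcal D}(yf(x;W)\le0)$.

**Adversarial Training.** For $t=0,\dots,T-1$, the algorithm picks any $\tilde x_i^t\in\arg\min_{x\in B_i}y_if(x;W^t)$ for each $i$, and sets
$$W^{t+1}=W^t-\frac\eta n\sum_{i=1}^n\nabla_W\ell\big(y_if(\tilde x_i^t;W^t)\big).$$
At $t=0$ every point of $B_i$ is a minimizer. As in Wang et al. (2024), the algorithm takes $\tilde x_i^0=x_i$.

**Assumption 1.** For $\delta\in(0,1/2)$ and a constant $C$:

1. $d\ge C\max\{n\|\mu\|^2,\ n^2(\log(n/\delta)+\alpha^2)\}$;
2. $\beta\le1/C$;
3. $\omega_{\rm init}\sqrt{md}\le\eta$;
4. $\eta\le1/(Cd^2)$;
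5. $n\ge C\log(m/\delta)$;
6. $\alpha\le\|\mu\|$.

As in the original proof, $C$ is taken sufficiently large. Here the threshold depends only on $\kappa$ and on the parameter $\gamma$ below.

## 3. Main Result

### 3.1. Smooth Activation Function

A *smooth* activation has $\phi(0)=0$, $0<\gamma\le\phi'\le1$, and an $H$-Lipschitz derivative. It also satisfies $|\phi'(z)z-\phi(z)|\le c_1+c_2|z|^\zeta$ for some $c_1,c_2\ge0$ and $\zeta\in[0,1)$.

### 3.2. Non-smooth Activation Function

A *non-smooth* activation has $\phi(z)=\phi'(z)z$ and $0\le\phi'(z)\le1$ for all $z$, and $\phi'(z)\ge\gamma>0$ for $z>0$. Here $\phi'(0)$ is the value that the algorithm uses at the kink. ReLU and leaky ReLU are examples.

Both classes have the following property, which is all that our analysis of the trajectory uses:
$$\phi(0)=0,\qquad \phi\text{ is nondecreasing and 1-Lipschitz},\qquad \phi'\ge\gamma\text{ on }(0,\infty).\tag{1}$$

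### 3.3. Theoretical Guarantees

**Theorem 3.1 (Wang et al., 2024).** Let $\varepsilon>0$, and let Assumption 1 hold with $C\ge C_0(\kappa,\gamma)$. Consider either of the following settings.

- **Smooth activation.** Assume (A1) $d\le\|\mu\|^4/C$ and (A2) $\|\mu\|^2\ge C\log(n/\delta)$. Put $\bar T=\Big(\frac{35+8\sqrt{m/d^3}}{\gamma\|\mu\|\eta\varepsilon}\Big)^{2/(1-\zeta)}$.
- **Non-smooth activation.** Assume (B1) $m\ge C\log(n/\delta)$ and (B2) $\|\mu\|^2\ge C\max\big\{\sqrt{\frac dn\log\frac{md}{n\delta}},\ \log(n/\delta)\big\}$. Put $\bar T=\frac1{\|\mu\|^2\gamma^2\eta\varepsilon^2}$.

With probability at least $1-2\delta$ over the sample and the initialization, the following hold for all $T\ge\bar T$, with $c=1/4$.

1. $\widehat L_{\rm rob}(W^T)\le\varepsilon$ and $\widehat L^{0/1}_{\rm rob}(W^T)=0$.
2. $L^{0/1}(W^T)\le\beta+2\exp\Big(-\dfrac{c\lambda n\|\mu\|^4}{C^2d}\Big)$.
3. If $\frac\alpha{\|\mu\|}\le\frac1C\sqrt{\frac{n\|\mu\|^2}d}$, then
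$$L^{0/1}_{\rm rob}(W^T)\le\beta+2\exp\Big(-c\lambda\|\mu\|^2\Big(\frac{\|\mu\|}C\sqrt{\frac nd}-\frac\alpha{\|\mu\|}\Big)^2\Big).$$

The original statement leaves unspecified both $c$ and the constant factor in the second $\bar T$.

### 3.4. Discussion

**Comparison with the Original Proof.** The table shows what replaces each main step. No result of Wang et al. (2024) is used in our proof.

| Task | Wang et al. (2024) | This paper |
|---|---|---|
| Active neurons | Counts per example and per neuron, using anti-concentration (B.18–B.21) | One binomial tail bound |
| Balance among examples | Loss ratio bounds (B.9, B.26) | Recursion for the smallest margin |
| Attacks spare the signal | Inductions on the distance to the span of the data (B.10–B.11, B.27–B.28) | One competing attack |
| Test margin | Increments at a random test point (B.13–B.14, B.30–B.33) | Evaluation at $\pm\mu$ |
| Convergence | Gradient lower bounds and norm growth (B.15, B.29) | Solving the same recursion |

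**Further Consequences.** The proof gives $\widehat L_{\rm rob}(W^T)=\mathcal O(n/(\eta dT))$, whereas the original bounds decay at best as $T^{-1/2}$. It never uses $H$, $c_1$ or $c_2$. It uses the step size condition only through $\eta\le n/d$. It uses (A1) and the first part of (B2) only through $n\|\mu\|^4\ge Cd$.

## 4. Proof Sketch

This section states the four lemmas and explains their roles. Appendix A proves them in full. Fix the constants
$$k=\frac{\gamma^2\kappa}{32}\le\frac1{32},\qquad\nu=k^4.$$

To remove factors of $\sqrt m$, put $v_s^t=\sqrt m\,w_s^t$ and $\psi(z)=\sqrt m\,\phi(z/\sqrt m)$. Then $\psi$ also satisfies (1), and
$$f_t(x):=f(x;W^t)=\frac1m\sum_sa_s\psi(\langle v_s^t,x\rangle).$$
Let $M_i^t=\min_{x\in B_i}y_if_t(x)$ be the robust margin of example $i$, and let $M^t=\min_iM_i^t$. Define
$$p_i^t=\frac\eta ng(M_i^t),\qquad r_t=\max_ip_i^t=\frac\eta ng(M^t),\qquad R_t=\sum_{\tau<t}r_\tau.$$
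The update now reads
$$v_s^{t+1}=v_s^t+a_s\sum_jb_{sj}^t\,y_j\tilde x_j^t,\qquad b_{sj}^t=p_j^t\,\psi'(\langle v_s^t,\tilde x_j^t\rangle)\in[0,p_j^t].\tag{2}$$
For each example we follow a fixed set of neurons,
$$S_i=\{s:\ a_s=y_i,\ \psi'(\langle v_s^0,x_i\rangle)\ge\gamma\}.$$

**Lemma 4.1.** With probability at least $1-2\delta$, the following hold for all $i,j\in[n]$ and $s\in[m]$.

- **(G1)** If $x\in B_i$ and $x'\in B_j$, then $\kappa d/2\le\langle x,x'\rangle\le2d$ when $i=j$, and $|\langle x,x'\rangle|\le\nu d/n$ when $i\ne j$.
- **(G2)** $|\langle\mu,\xi_i\rangle|\le\|\mu\|^2/4$. In particular, $|\langle\mu,x\rangle|\le3\|\mu\|^2$ on $B_i$.
- **(G3)** At most $\nu n$ examples are noisy, and each label has at least $n/4$ clean examples.
- **(G4)** $\|v_s^0\|\le\nu r_0\min\{\sqrt{d/2},\ n\|\mu\|\}$. In particular, $|\langle v_s^0,x\rangle|\le\nu dr_0$ on $B_i$.
- **(G5)** $|S_i|\ge m/8$.

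Following earlier work, we call this event a *good run*. On a good run, the analysis of training is deterministic.

### 4.1. Properties of Adversarial Training

In one step, the margin of example $i$ gains a multiple of $dp_i^t$ from its own gradient. It loses at most a much smaller multiple of $dr_t$ to the other gradients. The example with the smallest margin has $p_i^t=r_t$, so it gains, however unequal the weights may be.

It follows that every margin is at least of order $dR_t$. The other examples can supply only a small part of this. Each example must therefore have accumulated weight of order $R_t$ itself.

**Lemma 4.2.** On a good run, the following hold for all $t\ge0$ and $i\in[n]$.

**(a)** $\sum_{\tau<t}b_{si}^\tau\ge k^2R_t$ for all $s\in S_i$.

**(b)** If $t\ge1$, then for all $s\in[m]$ and $x\in B_i$,
$$y_ia_s\langle v_s^t,x\rangle\ge\big(k^3\,\mathbb 1\{s\in S_i\}-2\nu\big)dR_t.$$
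In particular, $\langle v_s^t,x\rangle>0$ when $s\in S_i$.

**(c)** $M^{t+1}\ge M^t+kdr_t$.

When $\alpha=\|\mu\|$, the adversary is able to erase the signal. However, shrinking the memorized example $x_i$ harms the margin more, so an optimal attack leaves much of the signal in place.

**Lemma 4.3.** On a good run, $|\langle\tilde x_i^t-x_i,\mu\rangle|\le\|\mu\|^2/2$ for all $t\ge0$ and $i\in[n]$.

### 4.2. Generalization Guarantee

The signal components of the clean examples add up linearly in $n$. By near-orthogonality, the norm of a neuron grows only as $\sqrt n$.

**Lemma 4.4.** On a good run, for all $T\ge1$, $s\in[m]$ and $y\in\{\pm1\}$,
$$\|v_s^T\|\le2R_T\sqrt{nd},\qquad yf_T(y\mu)\ge4\nu nR_T\|\mu\|^2.$$

Both test error bounds then follow from concentration around the cluster means.

### 4.3. Convergence Guarantee

Since $M^0=0$, Lemma 4.2(c) gives $M^T>0$ for all $T\ge1$. Since $e^zg(z)\ge1/2$ for $z\ge0$, it also gives
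$$e^{M^{t+1}}\ge e^{M^t}\Big(1+\frac{k\eta d}ng(M^t)\Big)\ge e^{M^t}+\frac{k\eta d}{2n}.$$
Using $\ell(z)\le e^{-z}$, we conclude that on a good run, for all $T\ge1$,
$$\widehat L^{0/1}_{\rm rob}(W^T)=0,\qquad\widehat L_{\rm rob}(W^T)\le e^{-M^T}\le\Big(1+\frac{k\eta dT}{2n}\Big)^{-1}.\tag{3}$$

## 5. Conclusion

In this model, benign overfitting follows from the growth of the smallest robust margin and one comparison of attacks. Neither smoothness nor homogeneity of the activation is needed. The argument does rely on the near-orthogonality of the perturbation balls, and hence on the term $n^2\alpha^2$ in Assumption 1. Wang et al. (2024) remark, outside their theorem, that this term can be removed. We do not address that extension.

## References

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 117(48):30063–30070, 2020.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.

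Chatterji, N. S. and Long, P. M. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 22, 2021.

Chen, J., Cao, Y., and Gu, Q. Benign overfitting in adversarially robust linear classification. In *UAI*, 2023.

Frei, S., Chatterji, N. S., and Bartlett, P. L. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. In *COLT*, 2022.

Frei, S., Vardi, G., Bartlett, P. L., and Srebro, N. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462, 2023.

Karhadkar, K., George, E., Murray, M., Montúfar, G., and Needell, D. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.

Kou, Y., Chen, Z., Chen, Y., and Gu, Q. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023a.

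Kou, Y., Chen, Z., and Gu, Q. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935, 2023b.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. In *ICLR*, 2018.

Rice, L., Wong, E., and Kolter, Z. Overfitting in adversarially robust deep learning. In *ICML*, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Wang, Y., Zhang, K., and Arora, R. Benign overfitting in adversarial training of neural networks. In *ICML*, PMLR 235:52171–52232, 2024.

Xu, X. and Gu, Y. Benign overfitting of non-smooth neural networks beyond lazy training. In *AISTATS*, PMLR 206:11094–11117, 2023.

Zhang, J., Ding, M., Fu, S., Zhang, J., and Wang, D. Benign overfitting in adversarial training for vision transformers. arXiv:2604.19724, 2026.

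## A. Missing Proofs

We use four standard inequalities. In the first two, $Z\in\mathbb R^d$ has independent mean-zero coordinates of sub-Gaussian norm at most $2$, and $c_0>0$ is an absolute constant. This covers both $\xi$ and a standard Gaussian vector.

- **(F1)** $\mathbb P(|\langle u,Z\rangle|>r\|u\|)\le2e^{-c_0r^2}$ for fixed $u$ and $r\ge0$ (Vershynin, 2018, Theorem 2.6.3).
- **(F2)** $\mathbb P\big(\big|\|Z\|^2-\mathbb E\|Z\|^2\big|>rd\big)\le2e^{-c_0r^2d}$ for $0\le r\le1$ (Bernstein's inequality; ibid., Corollary 2.8.3).
- **(F3)** A binomial variable with $N$ trials deviates from its mean by more than $rN$ with probability at most $2e^{-2r^2N}$ (Hoeffding's inequality; ibid., Theorem 2.2.6).
- **(F4)** If $\xi$ is $\lambda$-strongly log-concave and $F$ is 1-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge r)\le2e^{-\lambda r^2/4}$ for $r\ge0$ (Wainwright, 2019, Theorem 3.16).

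We also use a secant identity. For any times $t,t'$ and points $x,x'$,
$$y_if_t(x)-y_if_{t'}(x')=\frac1m\sum_s\sigma_s\,y_ia_s\big(\langle v_s^t,x\rangle-\langle v_s^{t'},x'\rangle\big).\tag{4}$$
Here $\sigma_s$ is the slope of $\psi$ between the two inner products, or $1$ if they coincide. By (1), $\sigma_s\in[0,1]$, and $\sigma_s\ge\gamma$ if both inner products are positive.

### A.1. Proof of Theorem 3.1

By Lemma 4.1 we may assume a good run. The integer $T\ge\bar T$ is at least $1$.

*Part 1.* By (3) and $d\ge Cn\|\mu\|^2$, the robust training error is zero and $\widehat L_{\rm rob}(W^T)\le(1+\eta\|\mu\|^2T)^{-1}$.

In the smooth case, $T\ge T^{(1-\zeta)/2}\ge1/(\|\mu\|\eta\varepsilon)$ and $\|\mu\|\ge1$, so the loss is at most $\varepsilon$. In the non-smooth case it is at most $(1+\varepsilon^{-2})^{-1}\le\varepsilon$.

*Parts 2 and 3.* Put $\Gamma=\|\mu\|^2\sqrt{n/d}$. Either (A1) or (B2) gives $\Gamma\ge\sqrt C$. Fix $y\in\{\pm1\}$ and define
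$$F_y(\xi)=\frac{yf_T(y\mu+\xi)}{2R_T\sqrt{nd}}.$$
By Lemma 4.4, $F_y$ is 1-Lipschitz and $F_y(0)\ge2\nu\Gamma$. The coordinates of a fresh $\xi$ are independent and centered with variance at most one, so $\mathbb E|\langle v,\xi\rangle|\le\|v\|$ for every fixed $v$. Hence, for large $C$,
$$\mathbb EF_y(\xi)\ge F_y(0)-\frac1m\sum_s\frac{\mathbb E|\langle v_s^T,\xi\rangle|}{2R_T\sqrt{nd}}\ge2\nu\Gamma-1\ge\frac\Gamma C.$$

An attack of radius $\rho$ can succeed on a test example only if its label is noisy or $F_{y^c}(\xi)\le\rho$. Condition on $y^c$ and apply (F4) to the second event. For $0\le\rho\le\Gamma/C$, the error probability is at most
$$\beta+2\exp\Big(-\frac\lambda4\Big(\frac\Gamma C-\rho\Big)^2\Big).$$
Taking $\rho=0$ gives Part 2, and taking $\rho=\alpha$ gives Part 3. ∎

### A.2. Proof of Lemma 4.1

Below, $c'>0$ depends only on $\kappa$ and $\gamma$. Both $d/n^2$ and $\|\mu\|^2$ are at least $C\log(n/\delta)$. By (F2) and (F1), each of the events
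$$\frac{3\kappa d}4\le\|\xi_i\|^2\le\frac{5d}4,\qquad|\langle\mu,\xi_i\rangle|\le\frac{\|\mu\|^2}4,\qquad|\langle\xi_i,\xi_j\rangle|\le\frac{\nu\sqrt d}{4n}\|\xi_j\|\quad(i\ne j)$$
fails with probability at most $2(\delta/n)^{c'C}$. For the last event we condition on $\xi_j$.

For a smooth activation, $|S_i|=m/2$. For a non-smooth activation, condition on the data, noting that $x_i\ne0$ almost surely. The $m/2$ neurons with $a_s=y_i$ satisfy $\langle v_s^0,x_i\rangle>0$ independently, each with probability $1/2$. By (F3) and (B1), the event $|S_i|\ge m/8$ also fails with probability at most $2(\delta/n)^{c'C}$.

Each example is noisy with probability at most $\beta\le\nu/2$. It is clean with a prescribed label with probability at least $1/2-\beta\ge3/8$. Recall that $d\ge n\ge C\log(m/\delta)$. By (F3), each of the three bounds in (G3) fails with probability at most $2(\delta/m)^{c'C}$. By (F2), so does each event $\|v_s^0\|^2\le2md\,\omega_{\rm init}^2$.

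Since $\delta<1/2$, for large $C$ the total failure probability is at most
$$6n^2(\delta/n)^{c'C}+2(m+3)(\delta/m)^{c'C}\le2\delta.$$

Suppose that all these events occur. Then (G2), (G3) and (G5) hold, and $|\langle\xi_i,\xi_j\rangle|\le\nu d/(2n)$ for $i\neq j$. A point of $B_i$ has the form $y_i^c\mu+\xi_i+u$ with $\|u\|\le\alpha\le\|\mu\|$. Expanding the inner product of $x\in B_i$ and $x'\in B_j$ gives
$$|\langle x,x'\rangle-\langle\xi_i,\xi_j\rangle|\le5\|\mu\|^2+4\alpha\sqrt d\le\Big(\frac5C+\frac4{\sqrt C}\Big)\frac dn\le\frac{\nu d}{2n},$$
which proves (G1).

Finally, $r_0=\eta/(2n)$, so $\|v_s^0\|\le2\eta=4nr_0$. This proves (G4), because $d\ge Cn^2\log2$ and $\|\mu\|^2\ge C\log2$. ∎

### A.3. Proof of Lemma 4.2

By (2) and (G1), for all $\tau$, $s$ and $x\in B_i$,
$$\big|\,y_ia_s\langle v_s^{\tau+1}-v_s^\tau,x\rangle-b_{si}^\tau\langle\tilde x_i^\tau,x\rangle\big|\le\nu dr_\tau,\qquad\frac{\kappa d}2\le\langle\tilde x_i^\tau,x\rangle\le2d.\tag{5}$$
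We will also need
$$b_{si}^\tau\ge\gamma p_i^\tau\qquad\text{for }s\in S_i.\tag{6}$$
This holds at $\tau=0$ by the definition of $S_i$, and at any time $\tau\ge1$ at which (b) holds.

We use strong induction. Fix $t\ge0$ and assume (a)–(c) at all times $\tau<t$.

**(a)** Summing (c) gives $M^t\ge kdR_t$. Apply (4) to $f_t(x_i)$ and $f_0(x_i)=0$, and sum the upper bound in (5) over $\tau<t$. We get
$$kdR_t\le M^t\le y_if_t(x_i)\le2d\sum_{\tau<t}p_i^\tau+\nu dR_t.$$
Hence $\sum_{\tau<t}p_i^\tau\ge kR_t/4$. Now (6) and $\gamma/4\ge k$ give (a).

**(b)** Sum the lower bound in (5) over $\tau<t$. For $t\ge1$, (G4) and $r_0\le R_t$ give
$$y_ia_s\langle v_s^t,x\rangle\ge\frac{\kappa d}2\sum_{\tau<t}b_{si}^\tau-2\nu dR_t.$$
Now (a) and $\kappa/2\ge k$ give (b). In particular, (6) holds at time $t$.

**(c)** Fix $x\in B_i$, and write $z_s=\langle v_s^t,x\rangle$ and $q_s=b_{si}^t\langle\tilde x_i^t,x\rangle\ge0$. By (5) and the Lipschitz property,
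$$y_ia_s\big[\psi(\langle v_s^{t+1},x\rangle)-\psi(z_s)\big]\ge y_ia_s\big[\psi(z_s+y_ia_sq_s)-\psi(z_s)\big]-\nu dr_t.$$
The first term on the right is nonnegative for every $s$, since $\psi$ is nondecreasing.

If $s\in S_i$, then $y_ia_s=1$. Also $z_s\ge-\nu dr_t$, by (G4) when $t=0$ and by (b) when $t\ge1$. So all of $[z_s,z_s+q_s]$, except for a part of length at most $\nu dr_t$, lies in $(0,\infty)$. The first term is then at least $\gamma q_s-\nu dr_t$, and $q_s\ge\gamma\kappa dp_i^t/2$ by (5) and (6).

Average over $s$ using (G5), and then minimize over $x\in B_i$:
$$M_i^{t+1}\ge M_i^t+\frac{\gamma^2\kappa}{16}dp_i^t-2\nu dr_t=M_i^t+\frac{2k\eta d}ng(M_i^t)-2\nu dr_t.$$
The map $z\mapsto z+\frac{2k\eta d}ng(z)$ is increasing, because $|g'|\le1$ and $\eta d/n\le1$. We may therefore replace $M_i^t$ by $M^t$ on the right. Minimizing over $i$ gives
$$M^{t+1}\ge M^t+(2k-2\nu)dr_t\ge M^t+kdr_t.\qquad∎$$

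### A.4. Proof of Lemma 4.3

There is no perturbation at $t=0$, so let $t\ge1$. Write $\tilde x_i^t=x_i+\theta\mu+u$ with $u\perp\mu$. Since $\alpha\le\|\mu\|$, we have $|\theta|\le1$.

Suppose for contradiction that $|\theta|>1/2$. Then $\|\mu\|<2\alpha$ and $\|u\|^2\le\alpha^2-\|\mu\|^2/4\le3\alpha^2/4$. Consider the competing attack
$$x'=x_i+u-hx_i,\qquad h=\frac\alpha{12\sqrt d}.$$
It lies in $B_i$, since $\|u\|+h\|x_i\|\le\big(\frac{\sqrt3}2+\frac{\sqrt2}{12}\big)\alpha<\alpha$.

By (2), (G2) and (G4), and then by $\sqrt d\ge\sqrt C\,n\alpha$,
$$|\langle v_s^t,\mu\rangle|\le4nR_t\|\mu\|^2\le16n\alpha^2R_t\le\frac{192}{\sqrt C}\,hdR_t\le\nu hdR_t.$$
Since $\tilde x_i^t-x'=\theta\mu+hx_i$, Lemma 4.2(b) gives
$$y_ia_s\langle v_s^t,\tilde x_i^t-x'\rangle\ge\big(k^3\,\mathbb 1\{s\in S_i\}-3\nu\big)hdR_t.$$
For $s\in S_i$, Lemma 4.2(b) also shows that $\langle v_s^t,\cdot\rangle$ is positive at both points, so $\sigma_s\ge\gamma$ in (4). Using (G5) and $\gamma\ge32k$, we obtain
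$$y_if_t(\tilde x_i^t)-y_if_t(x')\ge\Big(\frac{\gamma k^3}8-3\nu\Big)hdR_t>0.$$
This contradicts the minimality of $\tilde x_i^t$. ∎

### A.5. Proof of Lemma 4.4

Write $R=R_T$. By (2),
$$a_s(v_s^T-v_s^0)=\sum_j\sum_{t<T}b_{sj}^t\,y_j\tilde x_j^t,\qquad\sum_{t<T}b_{sj}^t\le R.\tag{7}$$
Expanding the square with (G1) gives
$$\|v_s^T-v_s^0\|^2\le R^2\Big(n\cdot2d+n^2\cdot\frac{\nu d}n\Big)\le3ndR^2.$$
With (G4), this yields $\|v_s^T\|\le(\sqrt3+\nu)R\sqrt{nd}\le2R\sqrt{nd}$.

By (G2) and Lemma 4.3, $\langle y_j\tilde x_j^t,\mu\rangle$ is at least $\|\mu\|^2/4$ for clean $j$, and at least $-3\|\mu\|^2$ for noisy $j$. Let $n_s$ be the number of clean $j$ with $s\in S_j$. Take the inner product of (7) with $\mu$, and use Lemma 4.2(a), (G3) and (G4):
$$a_s\langle v_s^T,\mu\rangle\ge P_s-E,\qquad P_s=\frac{k^2}4n_sR\|\mu\|^2,\quad E=4\nu nR\|\mu\|^2.$$

Now use (1) to bound the contribution of neuron $s$ to $m\,yf_T(y\mu)$.

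- If $a_s=y$, it is at least $\psi(P_s-E)\ge\gamma P_s-E$.
- If $a_s=-y$, it is at least $-\psi(E)\ge-E$.

Double counting with (G3) and (G5) gives
$$\sum_{s:\,a_s=y}n_s=\sum_{j\text{ clean}:\ y_j=y}|S_j|\ge\frac{nm}{32}.$$
Since $\gamma k^2/128\ge k^3/4\ge8\nu$, we conclude that
$$yf_T(y\mu)\ge\Big(\frac{\gamma k^2}{128}-4\nu\Big)nR\|\mu\|^2\ge4\nu nR\|\mu\|^2.\qquad∎$$
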